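# How Many Bounded Scores Does a Location–Scale Monitor Need under Dynamic Huber Contamination?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-score monitor replaces each observation by $k$ fixed bounded scores and budgets for the effect of contamination on their means. This paper asks how much detectability is lost by that reduction when the scores are chosen optimally. The inlier density and baseline are known, and the false-alarm guarantee must rest on the score means alone.

For every inlier density, the supremal breakdown point of $k$ scores is exactly $(k-1)/(2k-1)$, which is $1/3$ for two scores. For small changes and $L^1$-differentiable location–scale families, two scores reach the total-variation detectability boundary to within a factor $4/3$. This constant is sharp over symmetric unimodal inliers, and the optimal factor for Cauchy inliers is $4/\pi$. For Gaussian inliers, the locally optimal pair is essentially unique and traces a Reuleaux triangle in the total-variation norm. At any fixed contamination level, the best $k$ Gaussian scores miss the boundary by an amount of exact order $k^{-2}$.

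**Keywords:** online change-point detection; Huber contamination; bounded scores; breakdown point; projection constant; constant width.

## 1. Introduction

Naji [1] monitors location and scale through a Huber channel and a winsorized quadratic channel. The two channels separate the parameters to first order, and a change is guaranteed to be detected once some score mean moves further than contamination can explain. Enlarging the grid of clipping constants did not reliably help in that paper's experiments.

One score per parameter is enough to identify a small change in clean data. Under contamination, however, the score best suited to a change depends on its direction. The question studied here is what two scores, or $k$ scores, can achieve against all changes at once.

### 1.1 Research gap

The literature treats either given scores or unrestricted access to the data (Table 1). To my knowledge, the best detectability boundary for a prescribed number of scores has not been studied.

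**Table 1.** Closest earlier results.

| Work | Procedures | Result |
|---|---|---|
| Naji [1] | Huber and winsorized scores | Sufficient condition for detection |
| Tang et al. [2] | Unrestricted | Mean-change rates, up to logarithmic factors |
| He and Simpson [3] | Unrestricted and locally linear estimators | Lower bounds on contamination bias |
| Pensia et al. [4] | Quantized data | Sample complexity for finitely many hypotheses |
| This paper | All vectors of $k$ fixed bounded scores | Exact breakdown point, sharp local constant, Gaussian rate in $k$ |

### 1.2 Contributions

1. For every inlier density, the supremal breakdown point of $k$ scores is $(k-1)/(2k-1)$ (Theorem 2).
2. Under a differentiability condition, the optimal local loss of two scores is at most $4/3$, and this is sharp (Theorem 3).
3. For Gaussian inliers, the locally optimal pair is identified (Theorem 4). At small contamination its worst undetected change is smaller than that of the known-baseline monitor of [1] with any fixed finite grids (Proposition 1).
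4. For Gaussian inliers and fixed contamination, the optimal excess over the boundary has order $k^{-2}$ (Theorem 5).

## 2. Materials and Method

### 2.1 Review of related literature

**Robust testing and bias.** Huber [5] solved the two-point contamination problem, and Chen, Gao and Ren [6] used indicators of Scheffé sets as robust test scores. Breakdown of tests was studied in [7]. He and Simpson [3] showed that locally linear estimators are not bias-minimax in higher dimensions. This is the closest antecedent of Theorem 3. The trace argument in the local lower bounds is familiar from most B-robust estimation [8].

**Online and quantized detection.** The dynamic Huber change-point model is due to Li and Yu [9], with online mean-change theory in [2]. Dürre and Fried [10] build change-point tests from bounded transformations. Saha and Ramdas treat history-adaptive contamination [11] and instance-optimal robust testing on a given finite alphabet [12]. For two hypotheses, one bit preserves total variation [4], so the loss studied here comes from the composite alternative.

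**Convex geometry.** Grünbaum [13] found that the hexagonal plane has projection constant $4/3$. Chalmers and Lewicki [14] proved that no real plane has a larger one; see also [15]. Mixed-area arguments for constant width and Reuleaux triangles in normed planes appear in [16], [17].

### 2.2 Model and problem formulation

Let $G$ have a known Lebesgue density $g$. For $\theta=(\mu,\log\sigma)\in\mathbb R^2$, let $P_\theta$ be the law of $\mu+\sigma Z$ with $Z\sim G$, and let $g_\theta$ be its density. Write $Pf=\int f\,dP$. Given the past,

$$X_t\sim(1-\varepsilon)P_{\theta(t)}+\varepsilon H(t),\qquad 0<\varepsilon<1/2,$$

where $H(t)$ is arbitrary and may depend on the past. Smaller contamination fractions can be absorbed into $H(t)$. The parameter is $\theta(t)=0$ for $t\le\tau$ and $\theta(t)=\theta$ afterwards. Put

$$\rho=\frac{\varepsilon}{1-\varepsilon},\qquad \Delta(\theta)=\mathrm{TV}(P_\theta,P_0).$$

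The contamination neighbourhoods of $P_0$ and $P_\theta$ intersect exactly when $\Delta(\theta)\le\rho$. No procedure can be guaranteed to detect such a change.

**Scores.** A *$k$-score* is a bounded Borel map $\Psi:\mathbb R\to\mathbb R^k$. Let $K$ be the closed convex hull of its range. Let $\mathcal F_\Psi$ consist of the functions $f=c+\langle v,\Psi\rangle$ with values in $[0,1]$, and define

$$d_\Psi(\theta)=\max_{f\in\mathcal F_\Psi}(P_\theta-P_0)f\ \le\ \Delta(\theta).\tag{1}$$

By convex duality, $d_\Psi(\theta)$ is the gauge of $K-K$ at $(P_\theta-P_0)\Psi$. It is continuous in $\theta$ and invariant under invertible affine maps of $\Psi$. Adding scores cannot decrease it.

A stopping rule is *$\Psi$-certified at level $\alpha$* if it stops with probability at most $\alpha$ on every independent stream whose means $E\Psi(X_t)$ all lie in

$$\mathcal C_0=(1-\varepsilon)P_0\Psi+\varepsilon K.$$

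The known-baseline monitor of [1] is certified by the vector of all its scores, since its false-alarm proof uses only independence, boundedness and their means.

**Performance.** Define the *blind set* and *blind radii*

$$\Theta_\Psi(\varepsilon)=\{\theta:d_\Psi(\theta)\le\rho\},\qquad R_\Psi(\varepsilon)=\sup_{\Theta_\Psi(\varepsilon)}\Delta,\qquad R_k(\varepsilon)=\inf_{k\text{-scores}}R_\Psi(\varepsilon).$$

The *breakdown point* $\varepsilon^*(\Psi)$ is the supremum of those $\varepsilon$ for which $\Theta_\Psi(\varepsilon)$ is bounded, or zero if there are none. Counting the case $d_\Psi=\rho$ as blind is a convention that does not affect the results.

## 3. Results and Discussion

### 3.1 Jointly budgeted monitor

The first theorem, whose proof is routine, gives the blind set its operational meaning. With $n$ ranging over dyadic window lengths at most $t$, set

$$T(t)=\max_n\max_{f\in\mathcal F_\Psi}\frac1{\sqrt n}\sum_{i=t-n+1}^t\big[f(X_i)-(1-\varepsilon)P_0f-\varepsilon\big],\qquad b(t)=\sqrt{2\log\frac{5^k\pi^2t^3}{6\alpha}}.$$

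**Algorithm 1.** Update the window sums of $\Psi(X_t)$, compute $T(t)$ from them, and stop at $\hat t=\inf\{t:T(t)>b(t)\}$.

**Theorem 1 (detectability for given scores).**

(a) Algorithm 1 is $\Psi$-certified at level $\alpha$. Its false-alarm probability is at most $\alpha$ under history-adaptive contamination as well.

(b) Suppose $\eta=(1-\varepsilon)(d_\Psi(\theta)-\rho)>0$ and $\beta\in(0,1)$. If a dyadic $n$ satisfies $\sqrt n\,\eta\ge b(\tau+n)+\sqrt{\tfrac12\log(1/\beta)}$, then $\Pr(\hat t\le\tau+n)\ge1-\beta$.

(c) If $d_\Psi(\theta)<\rho$, there is an independent contaminated stream with a change to $\theta$ on which every $\Psi$-certified rule stops with probability at most $\alpha$.

*Proof.* (a) When the conditional means of $\Psi$ lie in $\mathcal C_0$, every summand has nonpositive conditional mean. The conditionally centred sum is a linear functional of $f$ modulo constants. This space has dimension at most $k$, so its unit ball in the oscillation norm has a $\frac12$-net of at most $5^k$ points. The supremum over the ball is at most twice the maximum over the net. Azuma–Hoeffding therefore bounds the crossing probability for one window by $5^ke^{-b(t)^2/2}$. Sum over at most $t$ windows and over $t$.

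(b) For a maximizer $f$ in (1), each post-change summand has conditional mean at least $\eta$. Apply Azuma–Hoeffding to the window $(\tau,\tau+n]$.

(c) The vector $(P_\theta-P_0)\Psi/\rho$ lies in $\operatorname{ri}(K-K)=\operatorname{ri}K-\operatorname{ri}K$, where $\operatorname{ri}$ denotes relative interior. Since $\operatorname{ri}K\subset\operatorname{conv}\Psi(\mathbb R)$, the vector equals $(H_0-H_1)\Psi$ for some laws $H_0,H_1$. Hence

$$[(1-\varepsilon)P_\theta+\varepsilon H_1]\Psi=[(1-\varepsilon)P_0+\varepsilon H_0]\Psi\in\mathcal C_0.\tag{2}$$

Use $P_0$ before the change and the first mixture afterwards. ∎

The lower bounds on blind sets also apply to *every* level-$\alpha$ detector fed by a fixed, possibly randomized, quantizer with $k+1$ symbols. Let $\Psi_j(x)$ be the probability of symbol $j\le k$. By (2), the symbol stream has exactly a no-change law.

### 3.2 The breakdown point of $k$ scores

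**Theorem 2.** For every density $g$ and every $k\ge1$,

$$\sup_{k\text{-scores}}\varepsilon^*(\Psi)=\frac{k-1}{2k-1}.$$

*Proof.* The stated level corresponds to $\rho=1-1/k$.

*Upper bound.* Fix $\Psi$ and $\sigma>0$. The curve $\Gamma=\{P_{(\mu,\log\sigma)}\Psi:\mu\in\mathbb R\}$ is connected. Let $Q_\sigma$ be the law of $Z'+\sigma Z$, with $Z,Z'$ independent draws from $G$. Then $Q_\sigma\Psi$ is an average of points of $\Gamma$, so it lies in $\operatorname{conv}\Gamma$.

The Fenchel–Bunt theorem [18] states that a point in the convex hull of a connected subset of $\mathbb R^k$ is a convex combination of at most $k$ points of that subset. One of these points, say $P_{\theta_\sigma}\Psi$, has weight at least $1/k$. Thus $(P_{\theta_\sigma}-Q_\sigma)f\le1-1/k$ for all $f\in\mathcal F_\Psi$, and

$$d_\Psi(\theta_\sigma)\le1-1/k+\mathrm{TV}(Q_\sigma,P_0).$$

As $\sigma\to0$, the last term vanishes by $L^1$-continuity of translation, while $|\theta_\sigma|\to\infty$. So the blind set is unbounded whenever $\rho>1-1/k$.

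*Lower bound.* Let $k\ge2$ and choose $z_j$ with $G(z_j)=(j-\frac12)/k$. The $k-1$ intervals between these points, together with the complement of $[z_1,z_k]$, form $k$ cells of mass $1/k$. Let $A_0$ be a union of small open intervals around the $z_j$. Let $A_1,\dots,A_k$ be the cells with $A_0$ removed, and take $\Psi=(1_{A_1},\dots,1_{A_k})$.

Every sequence with $|\theta|\to\infty$ has a subsequence along which $P_\theta$ either leaves every compact set or converges weakly to a point mass. The sets $A_1,\dots,A_k$ are at positive distances from one another. In either case, therefore, $P_\theta(A_0\cup A_j)\to1$ for some $j$. The indicator of $A_0\cup A_j$ belongs to $\mathcal F_\Psi$, so

$$\liminf_{|\theta|\to\infty}d_\Psi(\theta)\ge1-1/k-P_0(A_0).$$

Since $P_0(A_0)$ can be made arbitrarily small, every $\rho<1-1/k$ admits a bounded blind set. ∎

Thus, above one-third contamination, every pair of scores misses some arbitrarily large changes.

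### 3.3 The local loss of two scores

Assume in this subsection that

$$g\text{ is locally absolutely continuous and }\int(1+|x|)|g'(x)|\,dx<\infty.\tag{D}$$

Then $\theta\mapsto g_\theta$ is differentiable in $L^1$. Its derivative at zero is $\dot g=-(g',(xg)')$, and $\int\dot g=0$. Define

$$N(u)=\tfrac12\int|\langle u,\dot g\rangle|.$$

This is a norm: $N(a,b)=0$ makes $(a+bx)g(x)$ constant, which forces $a=b=0$. The *local loss* is

$$\lambda(\Psi)=\limsup_{\theta\to0}\frac{\Delta(\theta)}{d_\Psi(\theta)},\qquad\lambda_G=\inf_{2\text{-scores}}\lambda(\Psi).$$

**Lemma 1.** For a 2-score, put $M_\Psi=\int\Psi\dot g^{\mathsf T}$. If $M_\Psi$ is singular, then $\lambda(\Psi)=\infty$. Otherwise $\lambda(\Psi)$ is the $N$-diameter of $M_\Psi^{-1}K$. Moreover,

$$\liminf_{\varepsilon\to0}R_2(\varepsilon)/\rho\ge\lambda_G.$$

*Proof.* Let $N_\Psi(u)=\max_{f\in\mathcal F_\Psi}\int f\langle u,\dot g\rangle$. By $L^1$-differentiability,

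$$\Delta(\theta)=N(\theta)+o(|\theta|),\qquad d_\Psi(\theta)=N_\Psi(\theta)+o(|\theta|),$$

uniformly in $\Psi$. Hence $\lambda(\Psi)=\sup_{u\ne0}N(u)/N_\Psi(u)$. Since $N_\Psi(u)$ is the gauge of $K-K$ at $M_\Psi u$, the first two claims follow.

For every $\Psi$ there is a $u$ with $N(u)=1$ and $N_\Psi(u)\le1/\lambda_G$. Fix $0<r<\lambda_G$. For small $\rho$, uniformly in $\Psi$, the change $r\rho u$ is blind and has $\Delta=r\rho+o(\rho)$. ∎

**Theorem 3 (sharp local factor).**

(a) Under (D), $\lambda_G\le4/3$.

(b) The supremum of $\lambda_G$ over symmetric unimodal densities satisfying (D) equals $4/3$.

(c) For Cauchy inliers, $\lambda_G=4/\pi$, attained by the likelihood scores.

*Proof.* (a) The Chalmers–Lewicki theorem [14], [15] states that, for each $\delta>0$, every two-dimensional subspace of a real Banach space is the range of a projection of norm at most $4/3+\delta$. Apply it to $\{\langle u,\dot g\rangle:u\in\mathbb R^2\}\subset L^1(\mathbb R)$.

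The projection has the form $v\mapsto\langle\int\Psi v,\dot g\rangle$, with $\Psi$ essentially bounded and $M_\Psi=I$. Its norm bound reads $2N(\int\Psi v)\le(4/3+\delta)\|v\|_1$. Lebesgue differentiation gives $2N(\Psi(x))\le4/3+\delta$ almost everywhere. Set $\Psi=0$ on the exceptional set and apply Lemma 1.

(b) Take the even density

$$g(x)=c\times\begin{cases}4/(3+|x|),&|x|\le1,\\ 1/|x|,&1\le|x|\le3,\\ (3+\delta-|x|)_+/(3\delta),&|x|\ge3.\end{cases}$$

It is unimodal and satisfies (D), and $c$ has a positive limit as $\delta\to0$. Put

$$e_1=c(\tfrac13,-1),\qquad e_2=c(-\tfrac23,0),\qquad e_3=c(\tfrac13,1).$$

On $(0,1)$ we have $\dot g=-g'\cdot(1,-3)$, with integral $e_1$. On $(1,3)$ we have $\dot g=-g'\cdot(1,0)$, with integral $-e_2$. On $(3,3+\delta)$ we have $\dot g=e_3/\delta+O(1)$. The reflected intervals give $-e_3$, $e_2$ and $-e_1$. Thus

$$\dot g=\sum_{i=1}^3e_i(v_i^+-v_i^-)+O_{L^1}(\delta),$$

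where the $v_i^\pm$ are probability densities on six disjoint intervals. It follows that $N(u)=(1+O(\delta))\sum_i|\langle u,e_i\rangle|$. Because $\sum_ie_i=0$, each $|\langle u,e_i\rangle|$ is at most $(\frac12+O(\delta))N(u)$.

Suppose $M_\Psi=I$ and $K$ has $N$-diameter $D$. The vectors $y_i=\int\Psi(v_i^+-v_i^-)$ satisfy $N(y_i)\le D$, so

$$2=\int\langle\Psi-\Psi(0),\dot g\rangle=\sum_i\langle y_i,e_i\rangle+O(\delta)D\le\big(\tfrac32+O(\delta)\big)D.$$

Hence $\lambda_G\ge4/3-O(\delta)$.

(c) Write $x=\tan(\omega/2)$. Then $\omega$ is uniform on the circle, $s=\dot g/g=(\sin\omega,-\cos\omega)$, and $N(u)=|u|/\pi$. The pair $2s$ has $M_\Psi=I$ and diameter $4/\pi$. Conversely, any pair with $M_\Psi=I$ and diameter $D$ satisfies

$$2=\tfrac12E\langle\Psi(\omega)-\Psi(\omega+\pi),s(\omega)\rangle\le\pi D/2.\qquad∎$$

### 3.4 The optimal Gaussian pair

Let $g=\phi$ be the standard normal density. Then $N(a,b)=\frac12E|aZ+b(Z^2-1)|$.

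The unit ball $B$ of $N$ is symmetric in both axes. It is smooth because nonzero polynomials vanish only on null sets. It is strictly convex because two of these polynomials with the same signs are proportional. Its positive intercepts are

$$a_0=1/\phi(0),\qquad b_0=1/(2\phi(1)).$$

Let $p_\pm=(\pm a_0/2,y)\in\partial B$ with $y>0$. The points $-p_-$, $(a_0,0)$, $p_+$, $p_-$, $(-a_0,0)$, $-p_+$ cut $\partial B$ into six consecutive arcs. Translate the first, third and fifth so that they join $0$ to $p_+$, $p_+$ to $p_-$, and $p_-$ to $0$. They bound a strictly convex body $K^*$, a *Reuleaux triangle* for $N$.

Each arc is centred at the opposite vertex, whose normal cone consists of the negatives of that arc's normals. Writing $h_K$ for the support function, we therefore have

$$h_{K^*}(v)+h_{K^*}(-v)=h_B(v).\tag{3}$$

For $\kappa>0$, define

$$s_\kappa(x)=(x,\kappa(x^2-1)),\qquad J_\kappa(K)=Eh_K(s_\kappa(Z)),\qquad\Psi_\kappa(x)=\arg\max_{u\in K^*}\langle u,s_\kappa(x)\rangle.$$

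**Lemma 2.** If $K$ is compact and convex with $N$-diameter at most one, then $J_\kappa(K)\le J_\kappa(K^*)$. Equality holds only for translates of $K^*$.

*Proof. Step 1: passage to the circle.* Put $x=\tan(\omega/2)$, so that $\omega\mapsto\omega+\pi$ corresponds to $x\mapsto-1/x$. Let

$$f_K(\omega)=h_K(\tfrac12\sin\omega,-\kappa\cos\omega)=\frac{h_K(s_\kappa(x))}{1+x^2}.$$

This is the support function of a fixed invertible linear image of $K$. Hence $S_K=f_K''+f_K$ is a nonnegative measure that annihilates $\cos\omega$ and determines $K$ up to translation.

The function $W(\omega)=2\phi(x)/(1+x^2)$ is smooth on the circle. Differentiating with $d/d\omega=\frac12(1+x^2)\,d/dx$ gives $W''+W=\frac12(1+x^2)^2\phi(x)$. Consequently,

$$J_\kappa(K)=\int f_K\,(W''+W)\,d\omega=\int W\,dS_K.$$

*Step 2: a sign pattern.* We have

$$W(\omega)-W(\omega+\pi)=2q(x)\cos\omega,\qquad q(x)=\frac{\phi(x)-x^2\phi(1/x)}{1-x^2},$$

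where $q$ is extended by continuity and $q(x)=q(-x)=q(1/x)$. For $t>0$,

$$q(e^{-t})=\phi(0)\,e^{-\frac12\cosh2t}\,\frac{\sinh(t+\frac12\sinh2t)}{\sinh t}.$$

Since $t+\frac12\sinh2t>2t$, the logarithmic derivative in $t$ is strictly less than

$$-\sinh2t+(1+\cosh2t)\coth2t-\coth t=0.$$

So $q$ is strictly increasing on $(0,1)$.

Choose $x_0\in(0,1)$ such that $s_\kappa(x_0)$ is an outer normal of $B$ at $-p_-$. By symmetry, the normals of the three arcs of $K^*$ correspond to

$$\Omega=\{x_0\le|x|\le1\}\cup\{1/x_0\le|x|\le\infty\},$$

and $S_{K^*}$ is carried by $\Omega$. Put $W_0=W-q(x_0)\cos\omega$. Then

$$W_0(\omega)-W_0(\omega+\pi)=2\,(q(x)-q(x_0))\cos\omega,$$

which is nonnegative exactly on $\Omega$.

*Step 3: comparison.* Since $W_0''+W_0\ge0$, the function $W_0$ is a support function. So is the $\pi$-periodic function $\overline W=\max\{W_0,W_0(\cdot+\pi)\}$. Thus $\nu=\overline W''+\overline W$ is a nonnegative $\pi$-periodic measure, and it has a positive density off a finite set. Using $K-K\subset B$,

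$$J_\kappa(K)=\int W_0\,dS_K\le\int\overline W\,dS_K=\tfrac12\int\big[f_K+f_K(\cdot+\pi)\big]d\nu\le\tfrac12\int f_B\,d\nu.$$

For $K^*$, both inequalities are equalities by Step 2 and (3).

Conversely, equality forces $S_K$ to be carried by $\Omega$ and $S_K+S_K(\cdot+\pi)=S_B$. The measure $S_B$ has no atoms and $\Omega\cap(\Omega+\pi)$ is finite. Hence $S_K=S_B|_\Omega=S_{K^*}$. ∎

**Theorem 4 (Gaussian optimum).** For Gaussian inliers,

$$\lambda_G=\max_{\kappa>0}\frac{1+\kappa}{J_\kappa(K^*)}.\tag{4}$$

There is a maximizer $\kappa^*$ for which $\Psi^*=\Psi_{\kappa^*}$ has local loss $\lambda_G$. Every pair with this loss agrees almost everywhere with an invertible affine image of $\Psi^*$. As $\varepsilon\to0$, both $R_{\Psi^*}(\varepsilon)/\rho$ and $R_2(\varepsilon)/\rho$ converge to $\lambda_G$.

*Proof.* The coordinates of $\Psi_\kappa$ are respectively odd and even, so $M_{\Psi_\kappa}$ is diagonal. By dominated convergence it is continuous in $\kappa$.

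As $\kappa\to0$, $\Psi_\kappa(x)\to p_{\operatorname{sgn}x}$ almost everywhere, and the matrix tends to $\operatorname{diag}(1,0)$. As $\kappa\to\infty$, $\Psi_\kappa(x)\to(0,b_0)1\{|x|>1\}$ almost everywhere, and it tends to $\operatorname{diag}(0,1)$. Hence $M_{\Psi_{\kappa^*}}=aI$ for some $\kappa^*$, with $a(1+\kappa^*)=J_{\kappa^*}(K^*)>0$. Lemma 1 and (3) give $\lambda(\Psi^*)=1/a$.

For any pair with $M_\Psi=I$ and diameter $D$, and any $\kappa$, Lemma 2 gives

$$1+\kappa=E\langle\Psi(Z),s_\kappa(Z)\rangle\le J_\kappa(K)\le D\,J_\kappa(K^*).$$

This proves (4). If $D=1/a$, equality holds throughout at $\kappa^*$. Then $K/D$ is a translate of $K^*$, and $\Psi(x)$ maximizes $\langle\cdot,s_{\kappa^*}(x)\rangle$ over $K$ almost everywhere. This proves uniqueness.

It remains to exclude distant blind changes. As $\omega$ runs round the circle, $\Psi^*$ travels continuously and monotonically once round $\partial K^*$. For $\theta\ne0$, the set $\{g_\theta>\phi\}$ is a proper arc of the circle, because $\log(g_\theta/\phi)$ is a polynomial of degree at most two that changes sign.

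A chord or supporting line of $K^*$ weakly separates the images of this arc and its complement. So some affine function $f$ of $\Psi^*$, not almost everywhere zero, satisfies $f\cdot(g_\theta-\phi)\ge0$. Hence $d_{\Psi^*}(\theta)>0$.

As $|\theta|\to\infty$, the limit laws of $P_\theta$ on the circle are point masses. Thus $P_\theta\Psi^*$ approaches $\partial K^*$, whereas $P_0\Psi^*$ is an interior point. It follows that $\Theta_{\Psi^*}(\varepsilon)$ shrinks to $\{0\}$, and so $\limsup R_{\Psi^*}(\varepsilon)/\rho\le\lambda_G$. Lemma 1 supplies the matching lower bound. ∎

A rough quadrature of (4) gives $\lambda_G\approx1.215$. This decimal is not certified and is not used below.

Since $\Psi^*(+\infty)=\Psi^*(-\infty)$, no optimal pair contains a Huber score. Adding clipping constants to the monitor of [1] does not close the gap.

**Proposition 1.** Take Gaussian inliers and the known-baseline monitor of [1, Theorem 1], with any fixed finite grids. For all sufficiently small $\varepsilon$, there are a change with $\Delta(\theta)\ge1.345\rho$ and a contaminant under which the monitor stops with probability at most $\alpha$. By contrast, $R_{\Psi^*}(\varepsilon)\le(4/3+o(1))\rho$.

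*Proof.* Integrating $\langle(a_0,b_0),\dot g\rangle$ over one interval gives

$$N(a_0,-b_0)=N(a_0,b_0)\ge\Big[\big(1+\tfrac{\sqrt e}2x\big)e^{-x^2/2}\Big]_{-1.8}^{0.56}>1.345.$$

Let $\theta=(1-\delta)\rho\,(a_0,-b_0)$ with $\delta>0$ fixed and small enough that $\Delta(\theta)\ge1.345\rho$ for small $\rho$.

Each Huber score $U$ is odd and satisfies $0<a_0E[U(Z)Z]\le\operatorname{osc}U$. Each centred winsorized quadratic score $V$ is even and satisfies $0<b_0E[V(Z)(Z^2-1)]\le\operatorname{osc}V$. For small $\rho$, therefore,

$$0<P_\theta U<\rho\operatorname{osc}U,\qquad-\rho\operatorname{osc}V<P_\theta V<0.$$

After the change, place the contaminant at one negative point beyond all clipping constants. There every $U$ is minimal and every $V$ is maximal. All scores take values in $[-1,1]$, so all contaminated score means lie in $[-\varepsilon,\varepsilon]$. The false-alarm proof of [1] then applies to this stream. The last claim follows from Theorems 3 and 4. ∎

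### 3.5 Many scores at fixed contamination

**Theorem 5.** For Gaussian inliers and each $\varepsilon\in(0,1/2)$, there are constants $0<c_\varepsilon\le C_\varepsilon<\infty$ such that, for all $k\ge1$,

$$c_\varepsilon k^{-2}\le R_k(\varepsilon)-\rho\le C_\varepsilon k^{-2}.$$

*Proof.* Constants below depend only on $\varepsilon$. Use natural parameters,

$$g_\xi(x)\propto\phi(x)\exp\{\xi_1x+\xi_2(x^2-1)\},\qquad\xi_2<\tfrac12,$$

and put $A_\xi=\{g_\xi>\phi\}$.

*Step 1: nearby Scheffé sets.* On any compact parameter set excluding zero,

$$0\le\Delta(\xi)-(P_\xi-P_0)(A_{\xi'})=\int_{A_\xi\triangle A_{\xi'}}|g_\xi-\phi|\le C|\xi-\xi'|^2.\tag{5}$$

To see this, let $\ell_\xi(\omega)=\log(g_\xi/\phi)(x)/(1+x^2)$. It is a first-degree trigonometric polynomial that changes sign, so its zeros are simple. By compactness, $\{|\ell_\xi|\le t\}$ has $\omega$-measure at most $Ct$. On the symmetric difference, $|\ell_\xi|\le|\ell_\xi-\ell_{\xi'}|\le C|\xi-\xi'|$. Gaussian tails give $|g_\xi-\phi|\,dx\le C|\ell_\xi|\,d\omega$. These three bounds prove (5).

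By (5), $\Delta$ is $C^1$ away from zero, with gradient $\operatorname{Cov}_\xi(1_{A_\xi},(X,X^2-1))$. Its radial derivative is positive, since $A_\xi$ is a nontrivial upper level set of $\xi_1x+\xi_2(x^2-1)$. Along each ray, $\Delta$ increases from zero to one. Its level sets are therefore closed $C^1$ curves meeting each ray once. Put $\rho_1=(1+\rho)/2$, and let $\mathcal E$ be the compact annulus $\{\rho\le\Delta\le\rho_1\}$.

*Step 2: upper bound.* Choose $n$ points forming a $C/n$-net of $\{\Delta=\rho\}$, and use the indicators of their sets $A_{\xi'}$ as scores. A point of $\mathcal E$ with $\Delta(\xi)=\rho+t$ lies within $C(t+1/n)$ of the net. By (5),

$$d_\Psi(\xi)\ge\rho+t-C_1(t^2+n^{-2}).$$

This exceeds $\rho$ whenever $2C_1n^{-2}<t\le t_0$, where $t_0=\min\{1/(2C_1),\rho_1-\rho\}$.

A fixed number $k_0$ of further scores handles $\{\Delta\ge\rho+t_0\}$. Indeed, Theorem 2 gives finitely many scores whose blind set is compact. The part of that set with $\Delta\ge\rho+t_0$ is covered by finitely many of the open sets $\{\xi:(P_\xi-P_0)(A_{\xi'})>\rho\}$.

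Hence $R_{k_0+n}\le\rho+2C_1n^{-2}$. Small values of $k$ are covered by $R_k\le1$.

*Step 3: lower bound.* Suppose a $k$-score has $R_\Psi(\varepsilon)<\rho+\delta$, with $0<\delta\le\rho_1-\rho$. Every $\xi$ with $\Delta(\xi)=\rho+\delta$ then admits an $f\in\mathcal F_\Psi$ with $(P_\xi-P_0)f>\rho$. Equivalently,

$$\int|f-1_{A_\xi}|\,|g_\xi-\phi|<\delta.\tag{6}$$

On $\mathcal E'=\mathcal E\cap\{\xi_1\ge0,\ \xi_2\le0\}$, the difference $g_\xi-\phi$ crosses zero upwards at a unique point $z(\xi)$. This zero is simple and depends continuously on $\xi$. By compactness there are $c,L>0$ such that

$$\frac{(g_\xi-\phi)(x)}{x-z(\xi)}\ge c\quad\text{for }0<|x-z(\xi)|\le L,\ \xi\in\mathcal E'.$$

Follow the curve $\{\Delta=\rho+\delta\}$ across $\mathcal E'$. At the pure scale decrease, $z<0$. At the pure location shift, $z\ge\Phi^{-1}((1+\rho)/2)>0$. After reducing $L$ independently of $\delta$, every $z\in[0,L]$ therefore occurs.

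For each such $z$, (6) supplies an $f\in\mathcal F_\Psi$ with $\int_0^L|f-1\{x>z\}|\,|x-z|\,dx\le\delta/c$. Splitting at $|x-z|=\sqrt\delta$ gives

$$\|f-1\{x>z\}\|_{L^2[0,L]}^2\le C_2\sqrt\delta.$$

Let $\mathcal V\subset L^2[0,L]$ be the span of the scores and the constants, so that $\dim\mathcal V\le k+1$. Divide $[0,L]$ into $2k+2$ equal cells. Each cell indicator is a difference of two step functions, so its squared distance from $\mathcal V$ is at most $4C_2\sqrt\delta$.

The indicators are orthogonal, each with squared norm $L/(2k+2)$. By Bessel's inequality, their squared distances from $\mathcal V$ sum to at least $L/2$. Thus

$$\sqrt\delta\ge\frac{L}{16C_2(k+1)}.$$

Taking $\delta=c_\varepsilon k^{-2}$ with $c_\varepsilon$ small gives a contradiction, which proves the lower bound. ∎

## 4. Discussion

Two different obstructions limit a pair of scores. For small changes, the pair acts as a projection in $L^1$, and the diameter of its range measures the loss. For large changes, the baseline is nearly a mixture of very narrow members of the family, and in the score plane two such members reproduce its mean.

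The results have the following limits.

- The scores are fixed. Rules that change scores over time, or re-evaluate them at every trial parameter as M-estimators do, are not $k$-score monitors.
- The breakdown bound uses scale collapse. It need not hold if scale is bounded below.
- For general $G$, the factor $4/3$ is local in $\theta$. The corresponding bound on the full blind radius is proved here for Gaussian inliers as $\varepsilon\to0$.
- Optimality concerns which changes can be detected with a known baseline. No optimality is claimed for delay or for estimated baselines.

## 5. Conclusion

With a known baseline and a guarantee based on score means, no fixed number of scores has breakdown point $1/2$. Two scores stop at $1/3$, although under (D) their optimal local loss is at most $4/3$. For Gaussian inliers, the best local pair follows a Reuleaux triangle, and additional scores close the gap to the detectability boundary at the exact rate $k^{-2}$.

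## Novelty Statement

The claimed contributions are Theorems 2–5, Lemma 2 and Proposition 1. The concentration argument, the Fenchel–Bunt theorem, the projection constant $4/3$ with its hexagonal extremal, and the construction of Reuleaux triangles are established tools.

## Reproducibility Statement

No result depends on simulation. The only numerical evaluation used in a proof is the elementary one displayed in Proposition 1.
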